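# Weighted Intersection Chains: Learning Interactions of Order $k$ Below the Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Random intersections are meant to find useful high-order interactions among many features, without a hierarchy assumption. For arbitrary feature distributions and arbitrary label noise, the fastest known way to compete with all interactions of order $k$ among $p\gg k$ items has been polynomial regression, which takes time $p^{O(\sqrt k)}$. No family of features fixed in advance can improve the exponent $1/2$ of $k$. We show that features built from intersection chains can. The chains carry weights, and besides intersecting with random records they double the weights of items that tend to be missing together. For every $\alpha>\sqrt2-1\approx0.4142$, a linear model on the resulting features predicts within $\varepsilon$ of the best interaction of order $k$, in time
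$$\exp\big(k^{\alpha}(\log p)^{O(1)}\log(1/\varepsilon)\big).$$
No assumption is made on the distribution. The result extends to linear combinations of interactions, and gives the same exponent for learning DNF formulas of width $k$.

## 1. Introduction

An interaction of categorical features is a conjunction of conditions of the form "$C_j=c_j$". Such conjunctions are often used as inputs to a linear model (Friedman and Popescu, 2008). With $p$ conditions there are up to $p^k$ interactions of order $k$, and an important one need not have any informative lower-order part.

Shah and Meinshausen (2014) search for interactions by intersecting randomly chosen records. Lin and Gao (2021) arrange the intersections in chains and pass the resulting patterns to a classifier. Both analyses need a gap in the data. The first requires that no further item be nearly implied by the interaction. The second needs a number of chains that grows exponentially as the frequencies on the two sides of a threshold approach each other. This leaves open what intersections can achieve on arbitrary data.

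Agnostic learning (Kearns et al., 1994) makes the question precise: for any joint distribution of records and labels, predict almost as well as the best interaction of order at most $k$. Polynomial regression does so in time $p^{O(\sqrt k)}$ for constant accuracy (Kalai et al., 2008). The same square root appears in the bound $p^{O(\sqrt k\log m)}$ for learning a disjunction of $m$ such interactions without noise (Klivans and Servedio, 2004). It is unavoidable for fixed features. Any linear space that approximates all conjunctions of $k$ Boolean variables pointwise has dimension $2^{\Omega(\sqrt k)}$ (Klivans and Sherstov, 2010).

Chen et al. (2025) and Diakonikolas et al. (2025) got past this obstacle when $k$ is close to $p$, and theirs is the closest earlier work. They discard the items missing from a few positive records, and run polynomial regression on the records that miss few of the remaining items. This takes time $\exp(\tilde O(p^{1/3}))$. Patel (2026) gives a related separation from fixed features, for DNF formulas whose terms lie in known disjoint blocks. The bound $p^{1/3}$ is better than $\sqrt k$ only when $k>p^{2/3}$. To our knowledge, the exponent $1/2$ had not been improved in the high-dimensional regime for which random intersections were designed.

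We improve it with a method called *Weighted Intersection Chains*, which proceeds as follows.

1. Generate chains whose nodes are weight vectors on the items.
2. At each node, keep the records whose missing items have small total weight.
3. Form regions of these records by prescribing a few missing items.
4. In each region, recursively construct features for interactions of a smaller order.
5. Fit one linear model to all the features.

Our contributions are: (1) a construction, from unlabeled records, of features whose span approximates every interaction of order $k$; (2) a proof that each round of recursion improves the exponent of $k$ from $\alpha$ to $(1+\alpha)/(3+\alpha)$, with limit $\sqrt2-1$; (3) distribution-free learning algorithms with this exponent for noisy interactions, rule ensembles and DNF formulas. For constant accuracy, the bound improves on both $p^{O(\sqrt k)}$ and $\exp(\tilde O(p^{1/3}))$ whenever $(\log p)^{c}\le k\le p^{0.8}$, where $c$ is an absolute constant.

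Several ingredients are borrowed. Doubling and eliminating weights, and the count of such updates, come from Winnow (Littlestone, 1988). Restricting to light records comes from the two 2025 papers above. Multiplying a polynomial by an approximate indicator that suppresses its large values is an idea of Braverman (2010), and Razborov (2009) uses the telescoping identity that we iterate. The main new ingredient is an adaptive inclusion–exclusion expansion. Either it reduces an interaction to much smaller ones, or it exhibits a weight update that has a short description and makes large progress.

Section 2 fixes notation and Section 3 gives the algorithm. Section 4 bounds its cost and Section 5 its prediction error. Section 6 concludes. The proofs are in Appendix A.

## 2. Preliminaries

There are $p\ge2$ items. A record is a set $x\subseteq[p]$, and $\bar x=[p]\setminus x$ is its set of *missing* items. For categorical data an item is a condition "$C_j=c_j$". Adding the negated conditions at most doubles $p$, so conjunctions of Boolean literals are included.

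An *interaction* is a set $s\subseteq[p]$. Its order is $|s|$ and its indicator is $I_s(x)=\mathbb 1\{s\subseteq x\}$. Throughout, $1\le k\le p$ and $L=\lceil\log_2 2p\rceil\ge2$. We write $A\lesssim A'$ if $A\le L^{O(1)}A'$. The hidden constant may depend on the exponent $\alpha$ under discussion.

Let $\mu$ be the uniform distribution on a list of $N$ records. A *dictionary* $\Phi$ is a list of $\{0,1\}$-valued functions of a record, each given by a Boolean circuit. Its *size* is the length of its description in bits. Put
$$\operatorname{dist}_\mu(f,\Phi)=\min_{g\in\operatorname{span}\Phi}\mathbb E_\mu|f-g|.$$
Taking $g=0$ shows that $\operatorname{dist}_\mu(I_s,\Phi)\le1$.

Let $\tau\ge1$ be an integer. A random dictionary is **$(k,\tau)$-accurate** for $\mu$ if
$$\mathbb E_\Phi\operatorname{dist}_\mu(I_s,\Phi)\le e^{-\tau}\qquad\text{for every }s\text{ with }|s|\le k.$$

For $0<\alpha\le1$, define
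$$T_\alpha(k,\tau)=\tau\,(1+k/\tau)^\alpha\le 2k^\alpha\tau .$$
The exponent $\alpha$ is **admissible** if there are a constant $C$ and a randomized algorithm with the following property. Given any $\mu$, $k$ and $\tau$, it returns a $(k,\tau)$-accurate dictionary of size at most $S=\exp(L^CT_\alpha(k,\tau))$, in time $S\cdot\operatorname{poly}(N)$. Note that $S$ does not depend on $N$.

## 3. Weighted Intersection Chains

We first describe a single chain, and then turn many chains into a dictionary.

### 3.1 A Basic Algorithm

A node of a chain is a vector $w\in[0,\infty)^p$. Write $w(U)=\sum_{i\in U}w_i$. Fix a weight limit $\Lambda$ and a depth $j$. For a sequence of items $J=(i_1,\dots,i_t)$, possibly empty, define the region
$$G_J=\{x:\ w(\bar x)\le\Lambda\ \text{ and }\ i_1,\dots,i_t\in\bar x\}.$$
The *missing rate* of item $i$ in this region is $a_J(i)=\mu(i\in\bar x\mid G_J)$, taken to be $0$ if $\mu(G_J)=0$. The level sets of the rates are
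$$U_{J,l}=\{i\in[p]:a_J(i)>2^{-l}\},\qquad l=0,1,\dots,L.$$
In particular $U_{J,0}=\emptyset$. All these objects depend on the current node $w$.

A *description* is a sequence $J$ of length $t<j$ together with levels $l_0,\dots,l_t\in\{0,\dots,L\}$. It names the set $\bigcup_{u=0}^tU_{J_u,l_u}$, where $J_u$ is the prefix of $J$ of length $u$. There are at most $Z=j\,(p(L+1))^j$ descriptions.

> **Algorithm 1.** GenerateWeightedChain
>
> **Require:** $\mu$ (records), $\Lambda$ (weight limit), $j$ (depth), $D$ (length).
>
> 1. Set $w_i\leftarrow1/p$ for all $i$.
> 2. Repeat $D$ times, choosing between (a) and (b) by a fair coin:
>    - (a) *Intersection.* Draw $x\sim\mu$ and set $w_i\leftarrow0$ for all $i\in\bar x$.
>    - (b) *Reinforcement.* Draw a uniformly random description and double $w_i$ for all $i$ in the set it names.
> 3. Return all $D+1$ nodes.

Line 2(a) is the step of Lin and Gao: the items of positive weight form the intersection of the records drawn so far. Line 2(b) gives more weight to items that become likely to be missing once certain others are. Records that miss many such items then exceed the limit $\Lambda$ and leave the regions.

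### 3.2 Weighted Intersection Chains with Recursive Dictionaries

Let $h\ge2$ be an integer such that $r=h^2\tau$ is less than $k$. The number $r$ is the order passed to the recursive call. The other parameters are
$$
\begin{aligned}
&d=\tau+2h\tau L, &&\Lambda=\tau+2+dL, &&j=24L\Lambda,\\
&\tau'=\Lambda+\lceil j\ln(3L\Lambda)\rceil, &&k'=\lceil k\Lambda/r\rceil, &&W=k'\lceil\log_2(2p\Lambda)\rceil,\\
&n_1=(1+W)/\Lambda, &&n_2=W/r, &&\eta=e^{-\tau-2}.
\end{aligned}
\tag{1}
$$
The length and the number of chains are
$$D=\lfloor n_1+n_2\rfloor,\qquad M=\big\lceil(\tau+2)(2/\eta)^{n_1}(2Z)^{n_2}\big\rceil.\tag{2}$$

> **Algorithm 2.** Weighted Intersection Chains
>
> **Require:** $\mu$, $k$, $\tau$, $h$, and a dictionary algorithm Inner.
>
> 1. Set $\Phi\leftarrow\emptyset$ and generate $M$ independent chains by Algorithm 1.
> 2. For every node $w$ and every sequence $J$ of length less than $j$ with $\mu(G_J)>0$:
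>    - (a) Compute $\Phi_{w,J}\leftarrow\text{Inner}(\mu(\cdot\mid G_J),r,\tau')$ with fresh randomness.
>    - (b) Add $\mathbb 1_{G_J}\cdot\varphi\cdot I_v$ to $\Phi$ for all $\varphi\in\Phi_{w,J}$ and all $v\subseteq[p]$ with $|v|\le d$.
> 3. Return $\Phi$.

To see the role of each factor in Line 2(b), fix an interaction $s$. The functions $I_v$ span a polynomial that approximates $I_s$ on records missing at most $r$ items of $s$. On other records this polynomial may be very large. A small subset $s'\subseteq s$ detects almost all of those records, so it suffices to multiply by a very precise approximation of $I_{s'}$.

That approximation comes from inclusion–exclusion, whose terms are the functions $\mathbb 1_{G_J}$. Items with high missing rates would spoil its convergence, so they are set aside and handled by $\varphi$. If more than $r$ items must be set aside, a single reinforcement doubles all their weights. This can happen only a limited number of times.

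**Theorem 1.** *Suppose Inner returns an $(r,\tau')$-accurate dictionary for every distribution given to it. Then the output of Algorithm 2 is $(k,\tau)$-accurate for $\mu$.*

## 4. Computational Complexity

Up to powers of $L$, the logarithm of the number of chains is $k/h^2$. If Inner achieves the exponent $\alpha$, the logarithm of the cost per chain is $h^{1+\alpha}\tau$. Balancing the two improves the exponent.

**Theorem 2.** *If $\alpha$ is admissible, then so is $(1+\alpha)/(3+\alpha)$.*

Polynomials give the exponent $1/2$. Successive rounds give $3/7,\ 5/12,\ 17/41,\dots$

**Corollary 3.** *Every $\alpha\in(\sqrt2-1,1]$ is admissible.*

## 5. Convergence Analysis

We now bound the error of a linear model fitted to the dictionary. Let $(X,Y)$ be a random record with a label $Y\in\{0,1\}$. For $B\ge1$, consider the rule ensembles
$$\mathcal F(k,B)=\Big\{\sum_{|s|\le k}\beta_sI_s:\ \sum_s|\beta_s|\le B\Big\}$$
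and the hinge loss $\psi(u,1)=\max(1-u,0)$, $\psi(u,0)=\max(u,0)$.

The learner builds a dictionary from the records of its sample. It minimizes the empirical hinge loss over the span by linear programming, and then chooses the threshold with the least training error.

**Theorem 4.** *For every $\alpha\in(\sqrt2-1,1]$ there is a constant $C$ such that the following holds. Let $0<\varepsilon\le1/2$ and $\tau=\lceil\ln(40B/\varepsilon)\rceil$. For every distribution of $(X,Y)$, the learner uses at most $\exp(L^CT_\alpha(k,\tau))$ time and independent observations. With probability at least $2/3$ it returns a classifier $\hat c$ with*
$$\mathbb P(\hat c(X)\ne Y)\le\min_{f\in\mathcal F(k,B)}\mathbb E\,\psi(f(X),Y)+\varepsilon .$$

Repetition and validation raise the success probability in the usual way.

**Corollary 5.** *Fix $\alpha\in(\sqrt2-1,1]$. The following hold for every distribution.*

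1. *Error at most $\min_{|s|\le k}\mathbb P(I_s(X)\ne Y)+\varepsilon$ can be achieved in time $\exp(k^\alpha L^{O(1)}\log(1/\varepsilon))$.*
2. *If $Y$ is a disjunction of $m$ interactions of order at most $k$, error at most $\varepsilon$ can be achieved in time $\exp(k^\alpha L^{O(1)}\log(m/\varepsilon))$.*

Part 1 has a direct reading in terms of the class frequencies $p_s^{(c)}=\mathbb P(s\subseteq X\mid Y=c)$. If the two classes are sampled equally often, the frequency of the event $\{\hat c=1\}$ in class 1 exceeds its frequency in class 0 by at least $\max_{|s|\le k}(p_s^{(1)}-p_s^{(0)})-2\varepsilon$.

## 6. Conclusion

Intersection chains with weights yield features that represent all interactions of order $k$ on any given data. The logarithm of their number grows like $k^{\alpha}$ for any $\alpha>\sqrt2-1$, up to powers of $\log p$, whereas fixed features need $\sqrt k$. A linear model on these features therefore beats polynomial regression with no hierarchy, independence or frequency-gap assumption.

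The result has three limitations. The classifier is not itself a single interaction. The powers of $\log p$ are large, so the gain is asymptotic and does not cover constant $k$. Finally, we have no matching lower bound, and it remains open whether every $\alpha>0$ is admissible.

## Appendix A.

We begin with a standard polynomial (see Kahn et al., 1996; Buhrman et al., 1999). We include the construction because we also need a bound on its growth.

**Lemma 6.** *Let $h\ge2$ and $\tau\ge1$ be integers, and put $r=h^2\tau$ and $d=\tau+2h\tau L$. There is a polynomial $Q$ of degree $d$ with $Q(0)=1$ such that, for every integer $t\in[1,p]$, we have $|Q(t)|\le p^d$, and $|Q(t)|\le e^{-\tau-2}$ if $t\le r$.*

**Proof.** Let $P$ be the Chebyshev polynomial of degree $n=2h\tau L$, and put
$$Q(t)=\prod_{u=1}^{\tau}\Big(1-\frac tu\Big)\cdot P\Big(\frac{r+\tau-2t}{r-\tau}\Big)\Big/P\Big(\frac{r+\tau}{r-\tau}\Big).$$
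Then $Q(0)=1$, and all $d$ roots $\rho$ are real and at least $1$. Hence $|Q(t)|=\prod_\rho|1-t/\rho|\le p^d$.

For $z\ge1$ we have $P(z)\ge\frac12(z+\sqrt{z^2-1})^n$. So the denominator is at least $\frac12\big(\frac{h+1}{h-1}\big)^n\ge\frac12e^{4\tau L}$. The polynomial $Q$ vanishes at $1,\dots,\tau$. For $\tau<t\le r$ the Chebyshev numerator has absolute value at most $1$. Thus $|Q(t)|\le2p^\tau e^{-4\tau L}\le2e^{-3\tau L}\le e^{-\tau-2}$. ∎

For Lemmas 7–9, fix the parameters (1) and (2), an interaction $s$ with $|s|\le k$, and a subset $s'\subseteq s$ with $|s'|\le k'$.

**The expansion tree.** To every node $w$ we attach a tree, which is used only in the analysis. Its vertices are sequences $J$ of length at most $j$, each with a set $R_J\subseteq s'$ of remaining items. The root is the empty sequence, with $R_\emptyset=s'$.

At a vertex $J$ of length less than $j$, call a level $l\in\{1,\dots,L\}$ *rich* if
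$$|R_J\cap U_{J,l}|\ge2^l\Lambda .$$
Let $l(J)$ be the largest rich level, or $0$ if there is none. The items set aside at $J$ are
$$\Gamma_J=R_J\cap U_{J,l(J)}.$$
The children of $J$ are the sequences $(J,i)$ with $i\in R_J\setminus\Gamma_J$ and $a_J(i)>0$, and we put $R_{(J,i)}=R_J\setminus(\Gamma_J\cup\{i\})$.

Let $A_J=\bigcup_{u=0}^{|J|}\Gamma_{J_u}$ be the set of all items set aside along $J$. By construction this union is disjoint, and the entries of each vertex are distinct.

**Lemma 7.** *For every node $w$ the following hold.*

1. *For each vertex $J$ of length less than $j$, the set $U=\bigcup_{u=0}^{|J|}U_{J_u,l(J_u)}$ contains $A_J$ and satisfies $w(U)\le|A_J|$. Moreover, $w_i\le\Lambda$ for all $i\in A_J$.*
2. *For each $t\le j$, the vertices of length $t$ satisfy $\sum_{|J|=t}\mu(G_J)\le(3L\Lambda)^t$.*

**Proof.** Every record of $G_J$ has $w(\bar x)\le\Lambda$, so $\sum_iw_ia_J(i)\le\Lambda$. Therefore $w(U_{J,l})\le2^l\Lambda$. If $l(J)>0$, richness gives $w(U_{J,l(J)})\le|\Gamma_J|$. If $l(J)=0$, both sides are zero. Summing over the prefixes of $J$ gives $w(U)\le|A_J|$. An item of $A_J$ has a positive missing rate in some region. It is therefore missing from a record with $w(\bar x)\le\Lambda$, so its weight is at most $\Lambda$.

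For part 2, every item of $R_J\setminus\Gamma_J$ has rate at most $2^{-l(J)}$. No level $l>l(J)$ is rich, so fewer than $2^l\Lambda$ of these items have a rate in $(2^{-l},2^{1-l}]$. Their rates sum to at most $2\Lambda$. The rates not exceeding $2^{-L}$ sum to at most $1$. Hence
$$\sum_{i\in R_J\setminus\Gamma_J}a_J(i)\le2L\Lambda+1\le3L\Lambda .$$
Since $\mu(G_{(J,i)})=\mu(G_J)a_J(i)$, part 2 follows by induction on $t$. ∎

Call a node $w$ *good* if it satisfies both of the following conditions.

- (G1) $\mu\big(s\subseteq x\text{ and }w(\bar x)>\Lambda\big)\le\eta$.
- (G2) $|A_J|\le r$ for every vertex $J$ of length less than $j$.

**Lemma 8.** *With probability at least $1-\eta$, one of the $M$ chains contains a good node.*

**Proof.** We define the *correct* steps from a node that is not good.

If (G1) fails, a correct step is an intersection with a record $x\supseteq s$ that has $w(\bar x)>\Lambda$. Algorithm 1 takes such a step with probability at least $\eta/2$.

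If (G1) holds and (G2) fails, choose a vertex $J$ with $|A_J|>r$. The correct step is the reinforcement whose description is $J$ with the levels $l(J_0),\dots,l(J_{|J|})$. It is taken with probability at least $1/(2Z)$. We say that it *charges* the items of $A_J$.

Consider any sequence of correct steps from the initial node. No item of $s'$ ever loses weight, because every record used contains $s$. By Lemma 7, a charged item has weight at most $\Lambda$ before the step, and the step doubles this weight. The initial weight is $1/p$, so each item of $s'$ is charged at most $\log_2(2p\Lambda)$ times. There are thus at most $W$ charges in total. Each reinforcement makes more than $r$ of them, so there are at most $n_2$ reinforcements.

By Lemma 7 again, a reinforcement raises the total weight by at most its number of charges. The total weight starts at $1$ and gains at most $W$. Each correct intersection removes more than $\Lambda$, so there are at most $n_1$ intersections.

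A correct step exists at every node that is not good. Correct steps therefore reach a good node within $D$ steps. Backward induction on the numbers of steps of each type shows that one chain does so with probability at least
$$\pi=(\eta/2)^{n_1}(2Z)^{-n_2}.$$
All $M$ chains fail with probability at most $e^{-\pi M}\le\eta$. ∎

**Lemma 9.** *Let $w$ satisfy (G2). There are a set $\mathcal J$ of vertices of length less than $j$, and interactions $E_J$ of order at most $r$ for $J\in\mathcal J$, such that*
$$\mathbb E_\mu\Big|\,\mathbb 1_{G_\emptyset}I_{s'}-\sum_{J\in\mathcal J}(-1)^{|J|}\,\mathbb 1_{G_J}I_{E_J}\Big|\le e^{-\Lambda}.$$

**Proof.** Given a linear order $\prec$ on $s'$, call a vertex $(i_1,\dots,i_t)$ *decreasing* if $i_1\succ\dots\succ i_t$. The tree does not depend on the order. Under a uniformly random order, a vertex of length $j$ is decreasing with probability $1/j!$. By Lemma 7 and $j=24L\Lambda$, we can fix an order for which
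$$\sum_{J\text{ decreasing},\ |J|=j}\mu(G_J)\le\frac{(3L\Lambda)^j}{j!}\le\Big(\frac e8\Big)^j\le e^{-\Lambda}.\tag{3}$$

Let $\mathcal J$ consist of the decreasing vertices of length less than $j$. Let $i_0$ be a symbol larger than all items. For $J=(i_1,\dots,i_t)\in\mathcal J$, put
$$E_J=\bigcup_{u=0}^t\{i\in\Gamma_{J_u}:i\prec i_u\},\qquad V_J=\{i\in R_J\setminus\Gamma_J:i\prec i_t\}.$$
Then $E_J\subseteq A_J$, so $|E_J|\le r$.

For a decreasing vertex $J$ of length $t\le j$, define
$$H_J=\mathbb 1_{G_J}\cdot I_{E_{J_{t-1}}}\cdot I_{\{i\in R_J:\,i\prec i_t\}},$$
where the middle factor is $1$ at the root. Thus $H_\emptyset=\mathbb 1_{G_\emptyset}I_{s'}$ and $0\le H_J\le\mathbb 1_{G_J}$. For $t<j$, splitting $R_J$ into $\Gamma_J$ and the rest gives $H_J=\mathbb 1_{G_J}I_{E_J}I_{V_J}$.

Classifying a record by its least missing item in $V_J$ gives
$$I_{V_J}(x)=1-\sum_{i\in V_J}\mathbb 1\{i\in\bar x\}\,I_{\{i'\in V_J:\,i'\prec i\}}(x).$$
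Multiply this by $\mathbb 1_{G_J}I_{E_J}$. The terms with $a_J(i)=0$ vanish on the support of $\mu$. The other terms correspond to the decreasing children $(J,i)$, and for these
$$\{i'\in V_J:i'\prec i\}=\{i'\in R_{(J,i)}:i'\prec i\}.$$
Hence, on the support of $\mu$,
$$H_J=\mathbb 1_{G_J}I_{E_J}-\sum_{(J,i)\text{ a decreasing child}}H_{(J,i)}.$$
Apply this identity repeatedly from the root. What remains is $(-1)^j\sum H_J$, summed over the decreasing vertices of length $j$. Its expected absolute value is bounded by (3). ∎

**Proof of Theorem 1.** Fix $s$ with $|s|\le k$, and let $m_s(x)=|s\cap\bar x|$.

We first choose $s'$. If $s$ is empty, let $s'$ be empty. Otherwise draw $k'$ items from $s$ uniformly with replacement. A record with $m_s(x)>r$ contains all of them with probability at most $(1-r/k)^{k'}\le e^{-\Lambda}$. So we can fix $s'\subseteq s$ with $|s'|\le k'$ and
$$\mu\big(s'\subseteq x\text{ and }m_s(x)>r\big)\le e^{-\Lambda}.\tag{4}$$

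Let $q(x)=Q(m_s(x))$, with $Q$ from Lemma 6. This is a linear combination of the functions $I_v$ with $|v|\le d$. Also $|q|\le p^d$, and $p^de^{-\Lambda}\le\eta$ by (1).

The difference $I_s-I_{s'}q$ is zero when $m_s=0$. Its absolute value is at most $\eta$ when $1\le m_s\le r$, and at most $p^dI_{s'}$ when $m_s>r$. By (4),
$$\mathbb E_\mu|I_s-I_{s'}q|\le2\eta.\tag{5}$$

Condition on the chains, and suppose they contain a good node $w$. Take $\mathcal J$ and $E_J$ from Lemma 9. For $J\in\mathcal J$, let $g_J\in\operatorname{span}\Phi_{w,J}$ be a best approximation of $I_{E_J}$ under $\mu(\cdot\mid G_J)$. If $\mu(G_J)=0$, take $g_J=0$. Put
$$g=\sum_{J\in\mathcal J}(-1)^{|J|}\,\mathbb 1_{G_J}\,g_J .$$
Then $gq\in\operatorname{span}\Phi$. Lemma 9, the accuracy of Inner and Lemma 7 give
$$\mathbb E_{\rm Inner}\,\mathbb E_\mu|\mathbb 1_{G_\emptyset}I_{s'}-g|\le e^{-\Lambda}+e^{-\tau'}\sum_{t<j}(3L\Lambda)^t\le2e^{-\Lambda}.\tag{6}$$

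Pointwise,
$$|I_s-gq|\le I_s(1-\mathbb 1_{G_\emptyset})+|I_s-I_{s'}q|+p^d\,|\mathbb 1_{G_\emptyset}I_{s'}-g|.$$
By (G1), (5) and (6), the three terms have expectations at most $\eta$, $2\eta$ and $2\eta$. If there is no good node, the distance is still at most $1$, and by Lemma 8 this has probability at most $\eta$. Altogether,
$$\mathbb E_\Phi\operatorname{dist}_\mu(I_s,\Phi)\le6\eta<e^{-\tau}.\qquad∎$$

**Proof of Theorem 2.** Put $\kappa=k/\tau$ and $\alpha'=(1+\alpha)/(3+\alpha)$. If $\kappa\le64$, return all $I_v$ with $|v|\le k$. This dictionary is exact, and the logarithm of its size is $\lesssim\tau$.

Otherwise let $h=\lceil\kappa^{1/(3+\alpha)}\rceil$. Then $h\ge2$ and $h^2\le4\kappa^{2/3}<\kappa$, so $r<k$. Run Algorithm 2, taking as Inner an algorithm that achieves $\alpha$. Its output is accurate by Theorem 1.

It remains to bound the cost. From (1) we have $d,\Lambda,j\lesssim h\tau$. Since $h\tau\le r<p$, we also have $\log\Lambda\lesssim1$. It follows that
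$$\tau'\lesssim h\tau,\qquad\log(2Z)\lesssim h\tau,\qquad W\lesssim k\Lambda/r .$$
Hence $n_1\lesssim k/r$ and $n_2\lesssim kh\tau/r^2$. By (2), $D\lesssim k/r$ and
$$\log M\lesssim\frac kr\,\tau+\frac{kh\tau}{r^2}\,h\tau=\frac{2k}{h^2}.$$

Each node gives at most $jp^j$ calls to Inner. Each returned feature is multiplied by at most $(p+1)^d$ functions $I_v$. The logarithms of both counts are $\lesssim h\tau$. The weights have $O(D+L)$ bits, so the functions $\mathbb 1_{G_J}$ have circuits of size $\operatorname{poly}(p)$, and each chain step takes time $\operatorname{poly}(p,N)$. For each call to Inner,
$$T_\alpha(r,\tau')\le\tau'+r^\alpha(\tau')^{1-\alpha}\lesssim h^{1+\alpha}\tau .$$

The size of the output, and the running time divided by $\operatorname{poly}(N)$, therefore have logarithm
$$\lesssim\tau\big(\kappa/h^2+h^{1+\alpha}\big)\le5\tau\kappa^{\alpha'}\le5\,T_{\alpha'}(k,\tau).\qquad∎$$

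**Proof of Corollary 3.** Apply Lemma 6 with $h=1+\lceil\sqrt{k/\tau}\rceil$, so that $r\ge k$. The functions $I_v$ with $|v|\le d$ then approximate every $I_s$ with $|s|\le k$ pointwise within $e^{-\tau}$, and $d\lesssim T_{1/2}(k,\tau)$. So $1/2$ is admissible.

The map $\alpha\mapsto(1+\alpha)/(3+\alpha)$ is a contraction of $[0,1]$ with fixed point $\sqrt2-1$. A constant number of applications of Theorem 2 therefore gives an admissible exponent below any given $\alpha>\sqrt2-1$. Since $T_\alpha$ increases with $\alpha$, this $\alpha$ is admissible too. ∎

**Proof of Theorem 4.** Let $S\ge p$ be the size bound that Corollary 3 gives for $(k,\tau)$. Take $N$ to be a sufficiently large polynomial in $S$, $B$ and $1/\varepsilon$. Let $\mu$ be the empirical distribution of the sampled records, and let $\Phi$ be the dictionary built from it. Let $f^*$ minimize the population hinge loss over $\mathcal F(k,B)$. Each of the following events has probability at least $9/10$.

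(a) *The empirical hinge loss of $f^*$ is within $\varepsilon/4$ of its population value.* This follows from Hoeffding's inequality, since the loss lies in $[0,B+1]$.

(b) *We have $\operatorname{dist}_\mu(f^*,\Phi)\le\varepsilon/4$.* For every sample, the triangle inequality bounds the expected distance by $Be^{-\tau}\le\varepsilon/40$. Now apply Markov's inequality.

(c) *For every dictionary of size at most $S$, every $g$ in its span and every real $t$, the training and population errors of $\mathbb 1\{g>t\}$ differ by at most $\varepsilon/4$.* There are fewer than $2^{S+1}$ such dictionaries, and each gives a class of VC dimension at most $S+1$. For one class, the Vapnik–Chervonenkis inequality bounds the probability of a deviation above $\gamma$ by $8(N+1)^{S+1}e^{-N\gamma^2/32}$ (Devroye et al., 1996, Chapters 12–13). Take a union bound. This event covers $\Phi$ even though $\Phi$ depends on the sample.

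Assume all three events hold, and let $\hat g$ minimize the empirical hinge loss over $\operatorname{span}\Phi$. Since $\psi$ is $1$-Lipschitz in its first argument, (a) and (b) bound the empirical loss of $\hat g$ by $\mathbb E\psi(f^*(X),Y)+\varepsilon/2$.

If $t$ is uniform on $(0,1)$, then $\mathbb P_t(\mathbb 1\{u>t\}\ne y)\le\psi(u,y)$ for all $u$ and $y$. The best threshold thus has training error at most the empirical hinge loss of $\hat g$. By (c), its population error is at most $\mathbb E\psi(f^*(X),Y)+3\varepsilon/4$.

The running time is polynomial in $S$ and $N$. Since $B/\varepsilon\le e^{\tau}\le e^{T_\alpha(k,\tau)}$, it has the stated form. ∎

**Proof of Corollary 5.** For part 1, take $B=1$ and note that $\psi(I_s(x),y)=\mathbb 1\{I_s(x)\ne y\}$. For part 2, take $B=m$ and let $f$ be the sum of the indicators of the $m$ interactions. Then $f\ge1$ when $Y=1$ and $f=0$ when $Y=0$, so its hinge loss is zero. In both cases use $T_\alpha(k,\tau)\le2k^\alpha\tau$. ∎
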